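\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{A Minimax Optimal Adaptive Gradient Method\\ with Periodic Model Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In federated learning, $N$ nodes take $T$ stochastic gradient steps each and communicate only $R$ times. Chen, Li and Li proved that local AMSGrad, an adaptive method for this setting, has rate $O(1/\sqrt{NT})$ on nonconvex problems when gradients are bounded and $R$ is of order $(NT)^{3/4}$. Later adaptive methods lowered this to about $\sqrt{NT}$ rounds. In this paper, we determine the best possible rate for every communication budget and every level of data heterogeneity, and we attain it with an adaptive method. Without bounded gradients, its expected squared gradient norm is at most a constant times
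\[
\min\Big\{\zeta^2,\frac{\delta\Delta}{R}\Big\}+\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{NT}}+\min\Big\{\frac{L\Delta}{R},\sqrt{\frac{L\Delta\sigma^2}{T}}\Big\}.
\]
Here $L$ is the smoothness, $\Delta$ is the initial gap, $\sigma$ is the noise level, and $\zeta$ and $\delta$ measure how much the nodes differ in gradient and curvature. Whenever this is below the trivial bound $L\Delta$, we prove a matching lower bound for all randomized algorithms. Neither bound has logarithmic factors. Both hold in the Euclidean norm and in the $\ell_1$ norm suited to per-coordinate learning rates.
\end{abstract}

\textbf{Keywords:} Federated Learning, Adaptive Method, Convergence Analysis, Lower Bound

\section{Introduction}

When a model is trained on many machines, exchanging parameters can take longer than computing gradients. Federated learning is an extreme case, since its nodes are often phones on slow connections. The usual remedy is to let each node take $k$ steps alone and then average the models \citep{mcmahan}. With $T$ steps per node, this takes $R=T/k$ rounds of communication.

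Neural networks are commonly trained with adaptive methods such as Adam \citep{adam} and AMSGrad \citep{amsgrad}, so one would like the local steps to be adaptive too. \citet{cll} showed that this can fail if every node keeps its own learning rate. Their method, local AMSGrad, shares the learning rate among the nodes. For bounded stochastic gradients in dimension $d$, their main theorem bounds the expected squared gradient norm by
\begin{equation}\label{eq:old}
O\Big(\sqrt{\frac{d}{NT}}+\frac dT+\frac{Nk^2}{T}\Big).
\end{equation}
The hidden constant is polynomial in the gradient bound and in $1/\epsilon$, where $\epsilon$ is the stability constant of AMSGrad.

Later work has improved \eqref{eq:old}, but two questions remain. For heterogeneous nodes, the adaptive guarantees we know in this oracle model contain a term of order $1/R$, which one also gets with no local steps at all. Can adaptive local steps do better? And what is the best rate that any method can have?

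\vspace{0.1in}
\noindent\textbf{Our contributions.} We answer both questions up to universal constants.
\begin{itemize}
\item We give an adaptive method with the rate displayed in the abstract (Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}). It needs only smoothness and bounded variance, and it allows $\epsilon=0$. When the nodes have similar curvature and the noise is small, it improves on the $1/R$ term by a factor of up to $k$. In the setting of \citet{cll}, it keeps the rate $O(\sqrt{d/(NT)})$ for periods up to $\sqrt{dT/N}$, whereas \eqref{eq:old} allows $(dT)^{1/4}/N^{3/4}$.
\item We prove that no randomized algorithm has a better dimension-free rate, even if the noise and the gradients are bounded (Theorem~\ref{thm:lower}). This raises the known heterogeneity lower bound from $\min\{\zeta^2/R,\delta\Delta/R\}$ to $\min\{\zeta^2,\delta\Delta/R\}$. It also removes the logarithmic loss in the known lower bound for identical nodes.
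\end{itemize}

\section{Related Work}

\textbf{Federated learning.} SCAFFOLD \citep{scaffold} corrects local gradients with control variates and matches the rate $L\Delta/R+\sqrt{L\Delta\sigma^2/(NT)}$ of minibatch SGD. Server momentum is used inside local steps by \citet{mime} and \citet{momentum}. \citet{murata} and \citet{patel} exploit similar curvature by continuing from the model of one node, using an oracle that evaluates one smooth sample at two points. For the ordinary oracle, \citet{tovmasyan} obtain the optimization term $(L/k+\delta)\Delta/R$ for a variant of SCAFFOLD in which one node takes the local steps. Thus, in the Euclidean norm, each branch of our upper bound is essentially known for some non-adaptive method. What is new in the upper bound is that one adaptive method covers all branches, and does so also with per-coordinate learning rates in the $\ell_1$ norm.

\vspace{0.1in}
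\noindent\textbf{Adaptive gradient methods.} FedAdam \citep{fedopt} and FedAMS \citep{fedams} adapt on the server and assume bounded gradients. FAFED \citep{fafed} has a better sample complexity, but it needs the stronger two-point oracle. \citet{yan} combine normalized local steps, momentum and control variates.

The two closest results are the following. AdaFed \citep{adafed} has rate $\widetilde O(1/R+\sigma/\sqrt{NT})$ under sub-Gaussian noise, with a scalar learning rate and no tuning. For identical nodes and a $\tau$-weakly convex objective, \citet{cg} bound a preconditioned gradient norm of clipped local Adam by
\begin{equation}\label{eq:cg}
\widetilde O\Big(\frac{\tau\Delta}{R}+\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{NT}}+\frac{(L\Delta\sigma)^{2/3}}{k^{1/3}R^{2/3}}\Big).
\end{equation}
They list the benefit of local adaptive steps on general nonconvex problems as future work.

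\vspace{0.1in}
\noindent\textbf{Lower bounds.} For convex problems on identical nodes, \citet{woodworth} showed that the better of accelerated minibatch SGD and accelerated single-machine SGD is optimal up to logarithms. The nonconvex analogue, also up to logarithms, is due to \citet{tyurin}; see also \citet{fradin}. \citet{patel} proved the heterogeneity term $\min\{\zeta^2,\delta\Delta\}/R$ for zero-respecting algorithms. The lower bounds of \citet{tovmasyan} concern their specific methods.

Our construction builds on the chains of \citet{carmon} and \citet{arjevani}, on the smooth cutoff in the latter paper, and on the odd--even split of \citet{as}. Hiding a vector in weakly biased signs is classical \citep{agarwal}, and we claim no novelty for this device; see also \citet{dense} on finite sums.

\section{Distributed Training with Periodic Communication}

This section fixes the problem and recalls local AMSGrad.

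\vspace{0.08in}
\noindent\textbf{Notation.} The $d$ coordinates are partitioned into $B$ groups, each with its own learning rate. For $a\in\mathbb R^d$, the vector $|a|\in\mathbb R^B$ lists the Euclidean norms of the groups. We use the dual pair of norms
\[
\|a\|=\max_j|a|_j,\qquad \|a\|_*=\sum_j|a|_j .
\]
In the \emph{Euclidean geometry} ($B=1$) both equal $\|a\|_2$. In the \emph{coordinate geometry} ($B=d$) they are the $\ell_\infty$ and $\ell_1$ norms. Maxima of vectors are entrywise. Division by a vector in $\mathbb R^B$ is groupwise, with $0/0=0$. The symbol $\lesssim$ hides universal constants.

\subsection{Problem and assumptions}

We seek a stationary point of $f=\frac1N\sum_{i=1}^Nf_i$, starting from $x_0$. Node $i$ can access $f_i$ only through \emph{calls}. A call at $x$ returns $g=\nabla f_i(x)+\xi$, generated with fresh independent randomness.

\vspace{0.08in}
\noindent\textbf{Assumptions:}

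\textbf{A1:} $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|$ for all $i,x,y$, and $f(x_0)-\inf f\le\Delta$, where $L,\Delta>0$.

\textbf{A2:} $\E\xi=0$ at every node and point.

\textbf{A3:} $\E|\xi|_j^2\le\sigma_j^2$ at every node and point, where $\sum_j\sigma_j\le\sigma$.

\vspace{0.08in}
\noindent To describe heterogeneity, let $D_i=\nabla f_i-\nabla f$, and let $\delta\in[0,2L]$ and $\zeta\in[0,\infty]$ satisfy
\begin{equation}\label{eq:het}
\|D_i(x)-D_i(y)\|_*\le\delta\|x-y\|,\qquad \|D_i(x)\|_*\le\zeta\qquad\text{for all }i,x,y.
\end{equation}
This is no restriction, since A1 implies \eqref{eq:het} with $\delta=2L$ and $\zeta=\infty$.

The setting of \citet{cll} is $B=1$ with variance at most $\sigma_0^2$ per coordinate, so that $\sigma^2=d\sigma_0^2$. They also assume the following, which our main theorem does not use.

\textbf{A4:} $\|g\|_\infty\le G_\infty$ for every call.

\subsection{Rounds of communication}\label{sec:model}

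A \emph{$(k,R)$-algorithm} runs for $R$ rounds, in each of which every node makes $k$ calls. We put $T=kR$. A call \emph{sees} all calls of earlier rounds and the earlier calls of its own node. Its query point may be any measurable function of a shared random seed and of the answers it sees. The output may depend on the seed and on all answers.

Local AMSGrad is one such algorithm. Each node keeps moving averages $m$ of $g$ and $v$ of $g^2$, started at zero, with parameters $\beta_1$ and $\beta_2$. It moves by $-\alpha m/\sqrt{\hat v}$, with all operations entrywise. The shared vector $\hat v$ starts at $\epsilon\mathbf 1$. Every $k$ steps, $\hat v$ is replaced by its maximum with the mean of the vectors $v$, and the models are averaged.

\section{Adaptive gradient methods with long periods}

We first show what limits the period of local AMSGrad, and then design a method without this limit.

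\subsection{Drift of local AMSGrad}

One might hope to lengthen the period in \eqref{eq:old} by a sharper analysis. The next theorem rules this out already for $\beta_1=0$. The mechanism is the client drift known for local SGD \citep{scaffold}.

\begin{theorem}\label{thm:drift}
Let $\epsilon>0$, $R\ge1$, and let $N$ be even. There is a noiseless problem on $\mathbb R^2$ satisfying A1--A4 with $B=1$, $L=\sqrt\epsilon/2$, $\Delta=3L$ and $G_\infty=2L$ that has the following property. For $\beta_1=0$, any $\beta_2$, any $k\ge2$ and any $0<\alpha\le\sqrt\epsilon/L$, every node-averaged iterate $\bar x_t$ in $R$ rounds of local AMSGrad satisfies $\|\nabla f(\bar x_t)\|_2\ge LR^{-1/3}/36$.
\end{theorem}

\begin{proof}
Let $\rho=R^{-1/3}$, and let $\clip_a$ be the projection onto $[-a,a]$. Write a point as $(x,y)$ and start at $(-1,-2/\rho)$. Half of the nodes have $\partial_xf_i=L\clip_2(x-1)$, and the others have $\partial_xf_i=L$. All nodes have $\partial_yf_i=L\clip_\rho(y)$. Then $f$ is minimized at the origin, the initial gap is at most $L/4+2L$, and $|\partial_xf|=\frac L2\min\{1,|x|\}$ for $x\le0$. Every squared partial derivative is at most $\epsilon$, so $\hat v$ never changes. Put $\gamma=\alpha L/\sqrt\epsilon\le1$.

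If $\gamma k<\rho$, then $y$ moves by at most $\gamma\rho T<1/\rho$ in total. Hence $|\partial_yf|=L\rho$ throughout.

Now let $\gamma k\ge\rho$, and put $q_s=(1-\gamma)^s$. Consider a round that starts at $x=z\le0$. After $s$ steps, the first half of the nodes have $x\le1+q_s(z-1)$, and the others have $x=z-\gamma s$. Their mean is at most
\[
\tfrac12(1+q_s)z-\tfrac12(\gamma s-1+q_s)\le z/2 .
\]
For $s=k$, the left side is a convex combination of $z$ and $-b$, where $b=1/\bar q-1$ and $\bar q=\frac1k\sum_{s=0}^{k-1}q_s$. At least a third of the indices in this sum have $s\ge k/2$. Therefore $b\ge1-\bar q\ge(1-e^{-\rho/2})/3\ge\rho/9$. By induction, every round starts at some $z\le-\rho/9$. So every mean iterate has $x\le-\rho/18$, and there $|\partial_xf|\ge L\rho/36$.
\end{proof}

A squared gradient norm of order $1/\sqrt{NT}$ therefore requires $R=\Omega((NT)^{3/4})$ for this method.

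\subsection{Corrected local steps with guarded averaging}

Algorithm~\ref{alg} keeps the shared learning rate of \citet{cll} and makes three changes.

First, the local gradients are corrected by control variates. As in \citet{tovmasyan}, these are minibatch gradients at the previous shared model. The local momentum restarts in each round from a server momentum. One parameter $w$, the memory measured in steps, sets both momentum rates.

Second, the shared denominator $b_r$ is a moving average of the magnitude of the momentum. A node overrides it only in groups where its current momentum is larger. Every step then has length at most $\alpha$, even for $\epsilon=0$.

Third, averaging is guarded. The mean of distant models can have a large loss when $f$ is nonconvex, so a model far from that of node 1 gives its weight to node 1. If $w\ge k$, the guard never acts and the server takes the plain average.

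\begin{algorithm}[ht]
\caption{Guarded local adaptive method (with $N$ nodes)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $\alpha>0$, $w\in[1,T]$, $\beta_2\in[0,1]$, $\epsilon\ge0$
\STATE $(\theta,W)=(1/w,\,1)$ if $w<k$, and $(\theta,W)=(1/\sqrt{Nkw},\,w/k)$ otherwise
\STATE $z_0=z_1=x_0$, \ $b_1=0$, \ $M_0=0$, \ $h_{0,i}=$ mean of $k$ calls by node $i$ at $z_0$
\FOR{$r=1,\dots,R$}
\STATE $\bar h_{r-1}=\frac1N\sum_ih_{r-1,i}$, \ $\gamma_r=1/\min\{r,W\}$, \ $M_r=(1-\gamma_r)M_{r-1}+\gamma_r\bar h_{r-1}$
\FOR{each node $i$ in parallel}
\STATE $x_{r,1,i}=z_r$, \ $m_{r,0,i}=M_r$
\FOR{$s=1,\dots,k$}
\STATE $g_{r,s,i}=$ answer to a call at $x_{r,s,i}$
\STATE $m_{r,s,i}=(1-\theta)m_{r,s-1,i}+\theta(g_{r,s,i}-h_{r-1,i}+\bar h_{r-1})$
\STATE $p_{r,s,i}=m_{r,s,i}/\max(b_r,|m_{r,s,i}|,\epsilon\mathbf 1)$, \ $x_{r,s+1,i}=x_{r,s,i}-\alpha p_{r,s,i}$
\ENDFOR
\STATE $h_{r,i}=$ mean of $k$ new calls at $z_r$
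\STATE send $y_{r,i}=x_{r,k+1,i}$, \ $a_{r,i}=\frac1k\sum_{s=1}^k|m_{r,s,i}|$ and $h_{r,i}$ to the server
\ENDFOR
\STATE $\pi_{r,i}=\frac1N\mathbf 1\{\|y_{r,i}-y_{r,1}\|\le2\alpha\sqrt{kw}\}$ for $i\ne1$, \ $\pi_{r,1}=1-\sum_{i\ne1}\pi_{r,i}$
\STATE $z_{r+1}=\sum_i\pi_{r,i}y_{r,i}$, \ $b_{r+1}=\beta_2b_r+(1-\beta_2)\sum_i\pi_{r,i}a_{r,i}$
\ENDFOR
\STATE Draw two iterates independently, choosing $x_{r,s,i}$ ($s\le k$) with probability $\pi_{r,i}/T$.
\STATE Estimate $\nabla f$ at each of them by the mean of $T$ new calls per node.
\STATE \textbf{Output:} the iterate $\hat x$ whose estimate is smaller in $\|\cdot\|_*$
\end{algorithmic}
\end{algorithm}

The final comparison is a two-candidate form of the validation step of \citet{gl}. The two pairs $(r,s)$ can be drawn in advance, so the trajectory need not be stored. Including initialization and validation, the method fits in $2R+1$ rounds of $2k$ calls. Each node sends $O(d)$ numbers per round.

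\section{Convergence of the Guarded Method}

The following guarantee holds for every choice of the inputs.

\begin{theorem}\label{thm:main}
Assume A1--A3 and \eqref{eq:het}. Let $\nu=\sigma/\sqrt w$ if $w<k$, and $\nu=\sigma/\sqrt{Nw}$ if $w\ge k$. The output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\big(\E\|\nabla f(\hat x)\|_*^2\big)^{1/2}\le\frac{2\Delta}{\alpha T}+26\alpha Lw+10\min\{\alpha\delta k,\zeta\}+26\nu+B\epsilon .
\end{equation}
\end{theorem}

The first term comes from the initial gap. The second is the cost of using gradients that are about $w$ steps old. The period multiplies only $\delta$, which is why local steps help when the nodes have similar curvature. The noise term has two regimes. A memory shorter than the period averages the samples of one node, while a longer memory averages those of all $N$ nodes. The bound does not involve $\beta_2$, $1/\epsilon$ or a gradient bound.

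To state the tuned rate, define
\begin{equation}\label{eq:psi}
\Psi=\min\Big\{\zeta^2,\frac{\delta\Delta}{R}\Big\}+\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{NT}}+\min\Big\{\frac{L\Delta}{R},\sqrt{\frac{L\Delta\sigma^2}{T}}\Big\}.
\end{equation}
Since A1 gives $\|\nabla f(x_0)\|_*^2\le2L\Delta$, only the case $\Psi\le L\Delta$ is of interest.

\begin{corollary}\label{cor:rate}
If $\Psi\le L\Delta$, there are $\alpha$ and $w$, given in Appendix~\ref{app:cor}, such that $\E\|\nabla f(\hat x)\|_*^2\lesssim\Psi$ for all $\beta_2\in[0,1]$ and all $0\le\epsilon\le\sqrt\Psi/B$.
\end{corollary}

We always have $\Psi\lesssim L\Delta/R+\sqrt{L\Delta\sigma^2/(NT)}$. This is the rate of AdaFed without its logarithms or its sub-Gaussian assumption. If $\delta\le L/k$ and $\sigma^2\le L\Delta/T$, then $\Psi\lesssim L\Delta/T$, which is smaller by a factor of $k$.

For identical nodes, $\Psi$ also improves on the rate \eqref{eq:cg}. The term $\tau\Delta/R$ is absent. Moreover, the last term of \eqref{eq:cg} equals $a^{1/3}b^{2/3}$, where $\min\{a,b\}$ is the last term of \eqref{eq:psi}. Those two results do have features that ours lacks. AdaFed adapts to $\sigma$ without tuning, and \eqref{eq:cg} holds with high probability under local smoothness.

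The coordinate geometry gives a further gain. Converting a Euclidean guarantee to the $\ell_1$ norm multiplies each of $L,\delta,\sigma^2,\zeta^2$ by $d$. With $B=d$, Corollary~\ref{cor:rate} uses the constants of that geometry directly. They can be smaller by a factor of order $d$ when curvature and noise are concentrated on a few coordinates, and the method need not know which ones.

Finally we return to the setting of \citet{cll}. There no problem constant has to be known, and their preconditioner can be kept.

\begin{corollary}\label{cor:source}
Assume A1--A3 with $B=1$, $\sigma^2=d\sigma_0^2$ and $NT\ge d$. Set $w=\sqrt{dT/N}$, $\alpha=1/\sqrt{Tw}$ and $\epsilon=0$. For every $k\le\sqrt{dT/N}$,
\[
\E\|\nabla f(\hat x)\|_2^2\le(2\Delta+46L+26\sigma_0)^2\sqrt{\frac d{NT}} .
\]
Suppose that A4 also holds, and let $\hat v$ be formed from the $g_{r,s,i}$ as in local AMSGrad, with $0<\epsilon\le G_\infty^2$. If $p_{r,s,i}$ is replaced by $m_{r,s,i}/\sqrt{\hat v}$ scaled to unit Euclidean length, the bound holds with an extra factor $G_\infty/\sqrt\epsilon$.
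\end{corollary}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}, and the corollaries in Appendix~\ref{app:cor}.

\section{Optimality of the Rate}

Every term of \eqref{eq:psi} is necessary.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Fix the Euclidean or the coordinate geometry. Let $N\ge2$, $k,R\ge1$, $L,\Delta>0$, $\sigma\ge0$, $\delta\in[0,2L]$ and $\zeta\in[0,\infty]$. There is a dimension $d$ such that, for every randomized $(k,R)$-algorithm, some problem on $\mathbb R^d$ satisfying A1--A3 and \eqref{eq:het} has
\[
\mathbb P\big(\|\nabla f(\hat x)\|_*^2\ge c\min\{L\Delta,\Psi\}\big)\ge\tfrac12 .
\]
Every call in this problem satisfies $\|\xi\|_*\le\sigma$ and $\|g\|_*\lesssim\sigma+\sqrt{L\Delta}$.
\end{theorem}

\begin{corollary}\label{cor:minimax}
For $N\ge2$, $k\ge2$ and $R\ge3$, in both geometries, the dimension-free minimax value of $\E\|\nabla f(\hat x)\|_*^2$ over $(k,R)$-algorithms is $\min\{L\Delta,\Psi\}$ up to universal constants.
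\end{corollary}

The hard problems satisfy A4 with a bound independent of $N$, $k$ and $R$. So restoring that assumption, with $G_\infty$ of order $\sigma+\sqrt{L\Delta}$, would not improve the rate. The first term of $\Psi$ also shows that similar gradients help only until the target gradient norm reaches order $\zeta$. Below that level, a bound on $\zeta$ saves no communication in the worst case. The proof of Theorem~\ref{thm:lower} is in Appendix~\ref{app:lower}.

\section{Conclusion}

We determined the minimax rate of smooth nonconvex stochastic optimization with periodic communication, and we gave an adaptive method that attains it. Compared with local AMSGrad, the method needs no gradient bound and no positive stability constant, and it allows much longer periods. The results are theoretical, and we report no experiments. Reaching $\Psi$ in every regime requires tuning two scalars, and the lower bound concerns gradient oracles in high dimension. We do not know whether $\Psi$ can be reached with no tuning and no logarithmic loss.

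\appendix
\vspace{0.3in}
\noindent\textbf{\LARGE Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Following the analysis of normalized momentum by \citet{cm}, we bound the error of the momentum and insert it into a descent inequality. Since $\|p_{r,s,i}\|\le1$, we have
\begin{equation}\label{eq:dist}
\|x_{r,s,i}-x_{r,t,i}\|\le\alpha|s-t|,\qquad\|x_{r,s,i}-z_r\|\le\alpha k,\qquad\|z_{r+1}-z_r\|\le\alpha k .
\end{equation}
For a random vector $X$, let $\rms(X)=(\E\|X\|_*^2)^{1/2}$. This is a norm, and we use the same symbol for scalars.

List the calls in order of execution, breaking ties by node. By A2 their noises $\xi_l$ are martingale differences, so they are orthogonal within each group. For deterministic numbers $c_l$, Minkowski's inequality over the groups and A3 give
\begin{equation}\label{eq:noise}
\rms\Big(\sum_lc_l\xi_l\Big)\le\sigma\Big(\sum_lc_l^2\Big)^{1/2}.
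\end{equation}

\begin{lemma}\label{lem:error}
Let $e_{r,s,i}=m_{r,s,i}-\nabla f(x_{r,s,i})$ and $\chi=\min\{\alpha\delta k,\zeta\}$. For every node $i$,
\[
\frac1T\sum_{r=1}^R\sum_{s=1}^k\rms(e_{r,s,i})\le3\alpha Lw+2\chi+5\nu .
\]
\end{lemma}

\begin{proof}
Put $\beta=1-\theta$ and $K=\min\{k,1/\theta\}$. Checking the cases $w<k$ and $w\ge k$ gives
\begin{equation}\label{eq:par}
K=\min\{k,w\},\quad KW=w,\quad\theta\sqrt K\,\sigma=\nu,\quad\frac{\sigma}{\sqrt{NkW}}\le\nu,\quad\sum_{j=0}^{k-1}\beta^j\le K .
\end{equation}
Fix $r$ and $i$. Write $x_s=x_{r,s,i}$, and let $\xi_s$ be the noise in $g_{r,s,i}$. We have $\bar h_{r-1}-h_{r-1,i}=-D_i(z_{r-1})+\bar\xi$, where $\bar\xi$ is a combination of noises whose squared coefficients sum to $(N-1)/(Nk)$. Thus $\rms(\bar\xi)\le\sigma/\sqrt k$. Unrolling the local momentum gives
\begin{align*}
e_{r,s,i}={}&\underbrace{\beta^s\big(M_r-\nabla f(x_s)\big)}_{E_1}+\underbrace{\sum_{t=1}^s\theta\beta^{s-t}\big(\nabla f(x_t)-\nabla f(x_s)\big)}_{E_2}\\
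&+\underbrace{\sum_{t=1}^s\theta\beta^{s-t}\big(D_i(x_t)-D_i(z_{r-1})\big)}_{E_3}+\underbrace{\sum_{t=1}^s\theta\beta^{s-t}\xi_t}_{E_4}+\underbrace{(1-\beta^s)\bar\xi}_{E_5}.
\end{align*}
By \eqref{eq:dist}, $\|E_2\|_*\le\alpha L\sum_{j<k}j\theta\beta^j\le\alpha LK\le\alpha Lw$. Since $\|x_t-z_{r-1}\|\le2\alpha k$, condition \eqref{eq:het} gives $\|E_3\|_*\le2\chi$. By \eqref{eq:noise} and \eqref{eq:par},
\[
\rms(E_4)\le\theta\sqrt K\sigma=\nu,\qquad\rms(E_5)\le\theta K\sigma/\sqrt k\le\nu .
\]

For $E_1$, write $M_r=\sum_{j=0}^{r-1}\lambda_{r,j}\bar h_j$. Since $\gamma_1=1$, this is a deterministic convex combination. The inequality $(1-\gamma_r)\gamma_{r-1}\le\gamma_r$ shows by induction that $\lambda_{r,j}\le\gamma_r$, so $\sum_j\lambda_{r,j}^2\le\gamma_r$. The mean age $A_r=\sum_j\lambda_{r,j}(r-1-j)$ satisfies $A_1=0$ and $A_r=(1-\gamma_r)(A_{r-1}+1)$. As $\gamma_r\ge1/W$, induction gives $A_r\le W-1$. Also $\|z_j-x_s\|\le\alpha k(r-j+1)$. Hence
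\[
\rms\big(M_r-\nabla f(x_s)\big)\le\alpha Lk(A_r+2)+\sigma\sqrt{\frac{\gamma_r}{Nk}}\le2\alpha LkW+\sigma\sqrt{\frac{\gamma_r}{Nk}} .
\]
Because $W\le R$, we have $\frac1R\sum_r\sqrt{\gamma_r}\le W^{-1/2}+2R^{-1/2}\le3W^{-1/2}$. Together with $\frac1k\sum_s\beta^s\le K/k$ and \eqref{eq:par}, this bounds the mean of $\rms(E_1)$ over $r$ and $s$ by $2\alpha Lw+3\nu$. Adding the five bounds proves the lemma.
\end{proof}

For quantities indexed by $(r,s,i)$, write $\avg X=\frac1T\sum_{r,s,i}\pi_{r,i}X_{r,s,i}$, and put $\mathcal E=\avg\|e\|_*$. The weights are random, but they always satisfy $\pi_{r,i}\le\frac1N+\mathbf 1\{i=1\}$. Lemma~\ref{lem:error} therefore gives
\begin{equation}\label{eq:E}
\rms(\mathcal E)\le2(3\alpha Lw+2\chi+5\nu).
\end{equation}
The next two lemmas hold for every realization of the noise.

\begin{lemma}\label{lem:descent}
$\avg\langle m,p\rangle\le\Delta/(\alpha T)+9\alpha Lw+\mathcal E$.
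\end{lemma}

\begin{proof}
By A1 and $\|p_{r,s,i}\|\le1$,
\[
f(x_{r,s+1,i})\le f(x_{r,s,i})-\alpha\langle m_{r,s,i},p_{r,s,i}\rangle+\alpha\|e_{r,s,i}\|_*+L\alpha^2/2 .
\]
All models of positive weight lie within $2\alpha\sqrt{kw}$ of $y_{r,1}$, and hence within $4\alpha\sqrt{kw}$ of $z_{r+1}$. For these models, A1 gives
\[
f(y_{r,i})\ge f(z_{r+1})+\langle\nabla f(z_{r+1}),y_{r,i}-z_{r+1}\rangle-8L\alpha^2kw .
\]
The linear terms cancel under the weights $\pi_{r,i}$, so $f(z_{r+1})\le\sum_i\pi_{r,i}f(y_{r,i})+8L\alpha^2kw$. Sum the first inequality over $s$, average it with the same weights, and telescope over $r$. Dividing by $\alpha T$ and using $w\ge1$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:align}
$\avg\langle m,p\rangle\ge\frac34\avg\|m\|_*-\frac14B\epsilon$.
\end{lemma}

\begin{proof}
For $a,b\ge0$ we have $a^2/\max\{a,b\}\ge a-b/4$. Applying this in each group gives
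\[
\langle m_{r,s,i},p_{r,s,i}\rangle\ge\|m_{r,s,i}\|_*-\tfrac14(\|b_r\|_1+B\epsilon).
\]
Let $\bar a_r=\sum_i\pi_{r,i}a_{r,i}$. Then $b_r=\sum_{j=1}^{r-1}(1-\beta_2)\beta_2^{r-1-j}\bar a_j$, so $\frac1R\sum_r\|b_r\|_1\le\frac1R\sum_r\|\bar a_r\|_1=\avg\|m\|_*$.
\end{proof}

Let $Z=\avg\|\nabla f(x)\|_*$, so that $Z\le\avg\|m\|_*+\mathcal E$. Lemmas~\ref{lem:descent} and~\ref{lem:align} give
\[
Z\le\frac{4\Delta}{3\alpha T}+12\alpha Lw+\frac73\mathcal E+\frac{B\epsilon}3 .
\]
By \eqref{eq:E},
\begin{equation}\label{eq:Z}
\rms(Z)\le\frac{4\Delta}{3\alpha T}+26\alpha Lw+\frac{28}3\chi+\frac{70}3\nu+\frac{B\epsilon}3 .
\end{equation}

We now pass to the output. Let $X$ and $X'$ be the values of $\|\nabla f\|_*$ at the two candidates. Given the run, they are independent with mean $Z$. Hence $\E\min\{X,X'\}^2\le\E XX'=\E Z^2$. Let $\xi$ and $\xi'$ be the errors of the two final estimates. The selection rule gives
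\[
\|\nabla f(\hat x)\|_*\le\min\{X,X'\}+\|\xi\|_*+\|\xi'\|_* .
\]
By \eqref{eq:noise}, each error has $\rms$ at most $\sigma/\sqrt{NT}\le\nu$. Thus $\rms(\nabla f(\hat x))\le\rms(Z)+2\nu$, and \eqref{eq:main} follows from \eqref{eq:Z}.\hfill$\square$

\section{Proofs of the Corollaries}\label{app:cor}

\textbf{Corollary~\ref{cor:rate}.} Take $\alpha=\sqrt{\Delta/(T(Lw+\delta k))}$ if $\delta\Delta/R\le\zeta^2$, and $\alpha=\sqrt{\Delta/(TLw)}$ otherwise. Then \eqref{eq:main} gives
\[
\E\|\nabla f(\hat x)\|_*^2\lesssim\min\Big\{\zeta^2,\frac{\delta\Delta}R\Big\}+\Big(\frac{L\Delta w}T+\nu^2\Big)+B^2\epsilon^2 .
\]
Let $w_0=\sigma\sqrt{T/(L\Delta)}$. Note that $w_0<k$ exactly when $\sqrt{L\Delta\sigma^2/T}<L\Delta/R$. In that case take $w=\max\{1,w_0\}$. The bracket is then at most $L\Delta/T+2\sqrt{L\Delta\sigma^2/T}$. Otherwise take $w=\max\{k,w_0/\sqrt N\}$, which is at most $T$ because $\Psi\le L\Delta$. The bracket is then at most $L\Delta/R+2\sqrt{L\Delta\sigma^2/(NT)}$. In both cases it is at most $2\Psi$.\hfill$\square$

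\vspace{0.1in}
\noindent\textbf{Corollary~\ref{cor:source}.} We have $k\le w\le T$, and
\[
\frac1{\alpha T}=\alpha w=\Big(\frac d{NT}\Big)^{1/4},\qquad\nu=\sigma_0\Big(\frac d{NT}\Big)^{1/4},\qquad\alpha\delta k\le2\alpha Lw .
\]
Substituting in \eqref{eq:main} proves the first claim.

For the second claim, the entries of $\hat v$ lie in $[\epsilon,G_\infty^2]$. With $Q=\langle m,m/\sqrt{\hat v}\rangle$, we have $Q\ge\|m\|_2^2/G_\infty$ and $\|m/\sqrt{\hat v}\|_2^2\le Q/\sqrt\epsilon$. Therefore $\langle m,p\rangle\ge\rho\|m\|_2$, where $\rho^2=\sqrt\epsilon/G_\infty\le1$. This replaces Lemma~\ref{lem:align}. Lemmas~\ref{lem:error} and~\ref{lem:descent} use only $\|p\|\le1$, so
\[
Z\le\rho^{-1}\big(\Delta/(\alpha T)+9\alpha Lw+2\mathcal E\big).
\]
The rest of Appendix~\ref{app:main} gives \eqref{eq:main} without the term $B\epsilon$ and multiplied by $1/\rho$.\hfill$\square$

\vspace{0.1in}
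\noindent\textbf{Corollary~\ref{cor:minimax}.} The lower bound is Theorem~\ref{thm:lower}. For the upper bound, run Algorithm~\ref{alg} with $\lfloor k/2\rfloor\ge k/3$ local steps and $\lfloor(R-1)/2\rfloor\ge R/4$ main rounds. This fits the budget and changes $\Psi$ by at most a constant factor. If the new value exceeds $L\Delta$, return $x_0$ instead.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We work in the Euclidean geometry with $x_0=0$, and transfer the result at the end. The hard function hides $n$ sign vectors that must be found in order.

Write $x=(x_1,\dots,x_n)$ with $x_l\in\mathbb R^q$, and fix $u_1,\dots,u_n\in\{\pm1\}^q$. Let $\phi(y)=\tanh(\sqrt q\,y)/q$, applied entrywise. Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Define
\[
s_0=1,\qquad s_l=\langle u_l,\phi(x_l)\rangle\in[-1,1],\qquad\psi_l=\psi(s_l),\qquad S_l=\sum_{j=l}^n\psi_j .
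\]
Given numbers $\kappa_{i,l}\in[-2,2]$ with $\sum_i\kappa_{i,l}=0$ for each $l$, let
\[
F=\frac1{4q}\sum_{l,j}\log\cosh(\sqrt q\,x_{l,j})-\sum_{l=1}^n\psi_{l-1}(1+s_l),\qquad H_i=\sum_{l=1}^n\kappa_{i,l}\,\psi_{l-1}s_l\,e^{-S_l}.
\]
Node $i$ holds $F_i=F+H_i$. The mean of the $F_i$ is $F$, and $F(0)-\inf F\le2n$.

The \emph{frontier} of $x$ is $\ell=1+\max\{l\ge0:s_l>\frac14\}$. At $x$, both $\psi_j$ and $\nabla\psi_j$ vanish for all $j\ge\ell$. So if $\ell\le n$,
\begin{equation}\label{eq:front}
\nabla F_i(x)=U_{i,\ell}(x;u_1,\dots,u_{\ell-1})-(1-\kappa_{i,\ell})\nabla\big[\psi_{\ell-1}\langle u_\ell,\phi(x_\ell)\rangle\big],
\end{equation}
where $U_{i,\ell}$ is the gradient of the function obtained from $F_i$ by setting $u_\ell,\dots,u_n$ to zero.

The oracle has a parameter $\mu\in(0,1]$. Each call draws its own \emph{copy} $\hat u_l$ of every $u_l$. The entries are independent, with $\hat u_{l,j}=\pm u_{l,j}/\mu$ with probability $(1\pm\mu)/2$. The call returns \eqref{eq:front} with $u_\ell$ replaced by $\hat u_\ell$, or the exact gradient if $\ell=n+1$. This oracle is unbiased, and it is exact when $\mu=1$.

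The next lemma shows that the heterogeneity and the noise do not grow with $n$.

\begin{lemma}\label{lem:reg}
There is a universal $C\ge1$ such that $F_i$ and $H_i$ are $C$-smooth, $\|\nabla H_i\|_2\le C$ and $\|\nabla F_i\|_2\le C\sqrt n$. The noise satisfies $\|\xi\|_2\le C/\mu$, and $\E\langle\omega,\xi\rangle^2\le C^2/\mu^2$ for every $\omega\in\{\pm1\}^{nq}$.
\end{lemma}

\begin{proof}
Let dots denote derivatives along a unit vector $v=(v_1,\dots,v_n)$. Put $v_0=0$ and $V_l=\|v_{l-1}\|_2+\|v_l\|_2$, so that $\sum_lV_l^2\le4$. We have $|\dot s_l|\le\|v_l\|_2$ and $|\ddot s_l|\le\|v_l\|_2^2$. Hence $|\dot F|\lesssim\sum_lV_l\lesssim\sqrt n$ and $|\ddot F|\lesssim\sum_lV_l^2\lesssim1$.

Since $\psi\ge0$, Taylor's theorem gives $(\psi')^2\le2\psi\sup|\psi''|$. Thus $|\dot\psi_l|\lesssim\sqrt{\psi_l}\,\|v_l\|_2$ and $|\ddot\psi_l|\lesssim\|v_l\|_2^2$. With $P_l=\psi_{l-1}s_l$, the product rule and Cauchy--Schwarz give
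\[
|P_l|\le\psi_{l-1},\quad|\dot P_l|\lesssim\sqrt{\psi_{l-1}}\,V_l,\quad|\ddot P_l|\lesssim V_l^2,\quad|\dot S_l|\lesssim\sqrt{S_l},\quad|\ddot S_l|\lesssim1 .
\]
The first two derivatives of $P_le^{-S_l}$ are
\[
e^{-S_l}(\dot P_l-P_l\dot S_l)\qquad\text{and}\qquad e^{-S_l}(\ddot P_l-2\dot P_l\dot S_l+P_l\dot S_l^2-P_l\ddot S_l).
\]
By $2ab\le a^2+b^2$, both have absolute value $\lesssim V_l^2+\psi_{l-1}(1+S_l)e^{-S_l}$. The intervals $[S_l,S_{l-1}]$ have disjoint interiors and lengths $\psi_{l-1}\le1$. Consequently
\[
\sum_l\psi_{l-1}(1+S_l)e^{-S_l}\le\int_0^\infty(1+y)e^{1-y}\,dy=2e .
\]
This proves $|\dot H_i|,|\ddot H_i|\lesssim1$.

For the noise, \eqref{eq:front} shows that for any vector $v$,
\[
\langle v,\xi\rangle=\sum_{j=1}^qa_j(\hat u_{\ell,j}-u_{\ell,j}),\qquad|a_j|\lesssim\frac{\|v_{\ell-1}\|_2}q+\frac{|v_{\ell,j}|}{\sqrt q},
\]
where the $a_j$ do not depend on the copies. The differences $\hat u_{\ell,j}-u_{\ell,j}$ are independent, centered and bounded by $2/\mu$. For a unit vector $v$ we have $\sum_j|a_j|\lesssim1$. For a sign vector $v$ we have $\sum_ja_j^2\lesssim1$. The two noise bounds follow.
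\end{proof}

The gradient stays large until the last sign vector has been found.

\begin{lemma}\label{lem:grad}
If $s_n\le\frac12$ at $x$, then $\|\nabla F(x)\|_2\ge1/11$.
\end{lemma}

\begin{proof}
Let $l\ge1$ be the first index with $s_l\le\frac12$, so that $\psi_{l-1}=1$. Put $t_j=u_{l,j}\tanh(\sqrt q\,x_{l,j})$. Then
\[
-\sqrt q\,u_{l,j}\frac{\partial F}{\partial x_{l,j}}=a(1-t_j^2)-\frac{t_j}4,
\]
where $a=1+\psi'(s_l)(1+s_{l+1})\ge1$ if $l<n$, and $a=1$ if $l=n$. The $t_j$ lie in $[-1,1]$ and have mean $s_l\le\frac12$. So at least $q/7$ of them are at most $\frac34$. The concave function $1-t^2-t/4$ equals $\frac14$ at $t=-1$ and at $t=\frac34$, so it is at least $\frac14$ in between. Hence $\|\nabla F(x)\|_2^2\ge1/112$.
\end{proof}

We next bound how quickly the sign vectors can be found. Put $J=\lfloor1/(64\mu^2)\rfloor+1$. A \emph{schedule} assigns in advance a level in $\{1,\dots,n-1\}$ to each of the $NT$ calls. A call of level $l$ by node $i$ is \emph{blind} if $\kappa_{i,l}=1$. The schedule is \emph{valid} if each call sees, in the sense of Section~\ref{sec:model}, no call of a higher level and at most $J-1$ non-blind calls of its own level.

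\begin{lemma}\label{lem:hide}
Suppose a valid schedule exists and $q\ge128\log(2n(NT+1))$. For every $(k,R)$-algorithm there are $u_1,\dots,u_n$ such that the output has $s_n\le\frac14$ with probability at least $\frac12$.
\end{lemma}

\begin{proof}
Draw the $u_l$ independently and uniformly. Suppose first that a point is a function of $J'\le J-1$ specified copies of $u_l$, and of randomness independent of $u_l$ and these copies. Let $\mathbb Q$ be the law under which the signs of these copies are instead uniform and independent of $u_l$. Hoeffding's inequality gives $\mathbb Q(s_l>\frac14)\le e^{-q/32}$. The density $d\mathbb P/d\mathbb Q$ is a product of $J'q$ factors $1\pm\mu$, with signs independent and uniform under $\mathbb Q$. Its second moment is $(1+\mu^2)^{J'q}\le e^{q/64}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:guess}
\mathbb P(s_l>\tfrac14)\le e^{-q/64}e^{q/128}=e^{-q/128}.
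\end{equation}

Treat the output as one more query, of level $n$. Define a \emph{truncated run} with the same seed and the same copies. In it, a call of level $l$ is answered as if its frontier were $1+\max\{j<l:s_j>\frac14\}$. By \eqref{eq:front}, this answer depends only on the query, on $u_1,\dots,u_{l-1}$, and on the call's copies of $u_1,\dots,u_l$. If the call is blind, its copy of $u_l$ is not used.

The relation ``sees'' is transitive. By validity and induction, a query of level $l$ in the truncated run is therefore a function of the seed, of $u_1,\dots,u_{l-1}$ and their copies, and of at most $J-1$ specified copies of $u_l$. So \eqref{eq:guess} applies to $s_j$ at this query for every $j\ge l$, with $J'=0$ when $j>l$.

By a union bound, with probability at least $\frac12$, every query of the truncated run has $s_j\le\frac14$ for all $j$ at or above its level. On this event each truncated frontier is the true frontier. By induction over the calls, the true run then coincides with the truncated run, and its output has $s_n\le\frac14$. Averaging over $u_1,\dots,u_n$ gives a fixed choice with the same guarantee.
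\end{proof}

We now rescale. For $\eta,\Lambda>0$, let $f_i(x)=(\eta^2/\Lambda)F_i(\Lambda x/\eta)$, and scale the oracle accordingly. By Lemma~\ref{lem:reg}, $f_i$ and $f_i-f$ are $C\Lambda$-smooth and $\|\nabla f_i-\nabla f\|_2\le C\eta$. The noise is at most $C\eta/\mu$, and it is zero if $\mu=1$. The initial gap is at most $\Delta$ provided that
\begin{equation}\label{eq:budget}
2n\eta^2\le\Lambda\Delta .
\end{equation}
Given a valid schedule, Lemmas~\ref{lem:grad} and~\ref{lem:hide} give $\|\nabla f(\hat x)\|_2\ge\eta/11$ with probability at least $\frac12$. We obtain the terms of $\Psi$ one at a time, skipping any term that is zero. Below, $c'$ is a sufficiently small universal constant.

\vspace{0.08in}
\noindent\textbf{The heterogeneity term.} Take $\mu=1$ and $\Lambda=\delta/(2C)\le L/C$. Split the nodes into sets $I_0$ and $I_1$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. For $i\in I_b$, put $\kappa_{i,l}=1$ if $l\equiv b\pmod2$, and $\kappa_{i,l}=-|I_{1-b}|/|I_b|$ otherwise. These numbers lie in $[-2,2]$ and sum to zero over $i$.

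In round $r$, give level $2r-b$ to the calls of the nodes in $I_b$. Every call is blind and sees no higher level, so the schedule is valid with $n=2R+1$. The choice $\eta^2=c'\min\{\zeta^2,\delta\Delta/R\}$ satisfies \eqref{eq:budget} and $C\eta\le\zeta$.

\vspace{0.08in}
For the other terms, take $\kappa=0$, so that the nodes are identical. Let $\Lambda=L/C$ and $\mu=\min\{1,C\eta/\sigma\}$, with $\mu=1$ if $\sigma=0$. Then the noise is at most $\sigma$, and $J\ge\max\{1,\sigma^2/(64C^2\eta^2)\}$.

\vspace{0.08in}
\noindent\textbf{The statistical term.} Order all calls by time, breaking ties by node, and raise the level after every $J$ calls. This schedule is valid with
\[
n=\lceil NT/J\rceil+1\le2+64C^2NT\eta^2/\sigma^2 .
\]
So \eqref{eq:budget} holds for $\eta^2=c'\min\{L\Delta,\sqrt{L\Delta\sigma^2/(NT)}\}$.

\vspace{0.08in}
\noindent\textbf{The two remaining terms.} Cut each round into $\lceil k/J\rceil$ time intervals of at most $J$ steps. Number all intervals consecutively, and let the level of a call be the number of its interval. Within an interval, a call sees only calls of its own node. So this schedule is valid with
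\[
n=R\lceil k/J\rceil+1\le2R+T/J .
\]
Since $n\le3T$, condition \eqref{eq:budget} holds for $\eta^2=c'L\Delta/T$. Since $n\le2R+64C^2T\eta^2/\sigma^2$, it also holds for $\eta^2=c'\min\{L\Delta/R,\sqrt{L\Delta\sigma^2/T}\}$.

\vspace{0.08in}
The largest of the four values of $\eta^2$ is at least $\frac{c'}4\min\{L\Delta,\Psi\}$. In every case, \eqref{eq:budget} also gives $\|\nabla f_i\|_2\le C\eta\sqrt n\lesssim\sqrt{L\Delta}$. This proves the theorem in the Euclidean geometry, with dimension $d_0=nq$.

\vspace{0.08in}
\noindent\textbf{The coordinate geometry.} Let $A$ be the $d_0\times2^{d_0}$ matrix whose columns are $2^{-d_0}\omega$ for $\omega\in\{\pm1\}^{d_0}$. Then $\|A^\top v\|_1=\E_\omega|\langle\omega,v\rangle|$ for uniform $\omega$. The second moment of $\langle\omega,v\rangle$ is $\|v\|_2^2$, and its fourth moment is at most $3\|v\|_2^4$. H\"older's inequality and duality give
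\[
\|v\|_2/\sqrt3\le\|A^\top v\|_1\le\|v\|_2,\qquad\|Ax\|_2\le\|x\|_\infty .
\]
Give node $i$ the function $f_i(Ax)$. Answer a call at $x$ by $A^\top g$, where $g$ is the original answer at $Ax$. By the inequalities above, A1, \eqref{eq:het} and the bounds on $\|\xi\|_*$ and $\|g\|_*$ hold with the same constants.

The noise in coordinate $\omega$ is $2^{-d_0}\langle\omega,\xi\rangle$. By Lemma~\ref{lem:reg} and the choice of $\mu$, its standard deviation is at most $2^{-d_0}\sigma$. Summing over the $2^{d_0}$ coordinates gives A3.

Finally, $A$ does not depend on the hidden signs. An algorithm for the new problem therefore yields one for the old problem, with output $A\hat x$. The new gradient at $\hat x$ has $\ell_1$ norm at least $\|\nabla f(A\hat x)\|_2/\sqrt3$, which completes the proof.\hfill$\square$

\begin{thebibliography}{99}\small

\bibitem[Agarwal et al.(2012)]{agarwal} A. Agarwal, P. Bartlett, P. Ravikumar, and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Trans. Inf. Theory}, 2012.

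\bibitem[Arjevani and Shamir(2015)]{as} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.

\bibitem[Arjevani et al.(2023)]{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.

\bibitem[Carmon et al.(2020)]{carmon} Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.

\bibitem[Chen et al.(2021)]{cll} X. Chen, X. Li, and P. Li. Toward communication efficient adaptive gradient method. arXiv:2109.05109, 2021.

\bibitem[Cheng and Glasgow(2025)]{cg} Z. Cheng and M. Glasgow. Convergence of distributed adaptive optimization with local updates. \emph{ICLR}, 2025.

\bibitem[Cheng et al.(2024)]{momentum} Z. Cheng, X. Huang, P. Wu, and K. Yuan. Momentum benefits non-IID federated learning simply and provably. \emph{ICLR}, 2024.

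\bibitem[Cutkosky and Mehta(2020)]{cm} A. Cutkosky and H. Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.

\bibitem[Dense Weak Hiding(2026)]{dense} Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. Preprint, 2026.

\bibitem[Fradin et al.(2025)]{fradin} A. Fradin, P. Richt\'arik, and A. Tyurin. Local SGD and federated averaging through the lens of time complexity. arXiv:2509.23207, 2025.

\bibitem[Ghadimi and Lan(2013)]{gl} S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 2013.

\bibitem[Karimireddy et al.(2020a)]{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.

\bibitem[Karimireddy et al.(2020b)]{mime} S. P. Karimireddy, M. Jaggi, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. Mime: Mimicking centralized stochastic algorithms in federated learning. arXiv:2008.03606, 2020.

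\bibitem[Kingma and Ba(2015)]{adam} D. Kingma and J. Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.

\bibitem[McMahan et al.(2017)]{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.

\bibitem[Murata and Suzuki(2021)]{murata} T. Murata and T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. \emph{ICML}, 2021.

\bibitem[Patel et al.(2022)]{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. \emph{NeurIPS}, 2022.

\bibitem[Reddi et al.(2018)]{amsgrad} S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.

\bibitem[Reddi et al.(2021)]{fedopt} S. Reddi, Z. Charles, M. Zaheer, Z. Garrett, K. Rush, J. Kone\v{c}n\'y, S. Kumar, and H. B. McMahan. Adaptive federated optimization. \emph{ICLR}, 2021.

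\bibitem[Tovmasyan et al.(2026)]{tovmasyan} Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richt\'arik, and S. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

\bibitem[Tyurin and Richt\'arik(2024)]{tyurin} A. Tyurin and P. Richt\'arik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.

\bibitem[Wang et al.(2022)]{fedams} Y. Wang, L. Lin, and J. Chen. Communication-efficient adaptive federated learning. \emph{ICML}, 2022.

\bibitem[Wang et al.(2026)]{adafed} Z. Wang, A. Dadras, and A. Yurtsever. Adaptive federated optimization across smooth and nonsmooth regimes. arXiv:2610.39716, 2026.

\bibitem[Woodworth et al.(2021)]{woodworth} B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}, 2021.

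\bibitem[Wu et al.(2023)]{fafed} X. Wu, F. Huang, Z. Hu, and H. Huang. Faster adaptive federated learning. \emph{AAAI}, 2023.

\bibitem[Yan et al.(2025)]{yan} W. Yan, K. Zhang, X. Wang, and X. Cao. Problem-parameter-free federated learning. \emph{ICLR}, 2025.

\end{thebibliography}
\end{document}
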